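# AN ELIMINATION PROOF OF THE ZHAO–LI TRAJECTORY THEOREM FOR $P_0$-COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Li proved that their non-interior-point trajectory for a continuous $P_0$-complementarity problem exists, is unique and continuous, and is bounded under a proper condition that does not require strict feasibility. Their proof rests on degree theory. We prove the same theorem by eliminating one unknown at a time with the intermediate value theorem. The same induction gives differentiability when the mapping is continuously differentiable. We also give short proofs of the two companion theorems. For continuous semimonotone mappings, where uniqueness is not claimed, we use a counting argument and Brouwer's theorem. For continuous $P_*$-mappings, under the sign restrictions of Zhao and Li on the homotopy data, one componentwise estimate shows that the trajectory is bounded if and only if the problem is solvable.

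**Key words.** Complementarity problems, non-interior-point trajectories, Tikhonov regularization, elimination, $P_0$-functions, $P_*$-functions

**AMS subject classifications.** 90C33, 65K10

## 1. Introduction

Given a continuous function $f:R^n\to R^n$, the complementarity problem (CP) asks for a vector $x$ with
$$x\ge 0,\qquad f(x)\ge 0,\qquad x^Tf(x)=0.$$
We consider three classes of functions. For $x,x'\in R^n$, put $d_i=(x_i-x_i')(f_i(x)-f_i(x'))$.

- $f$ is a *$P_0$-function* if, whenever $x\ne x'$, some index $i$ has $x_i\ne x_i'$ and $d_i\ge0$.
- $f$ is *semimonotone* if such an index exists whenever $x\ge x'$ and $x\ne x'$.
- $f$ is a *$P_*$-function* if there is a constant $\tau\ge0$ such that, for all $x,x'$,
$$\sum_i d_i+\tau\sum_i\max\{d_i,0\}\ge0.\tag{1.1}$$

Every $P_0$-function is semimonotone. Every $P_*$-function is a $P_0$-function, since a pair violating the $P_0$ property makes the left side of (1.1) negative.

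The non-interior-point trajectory of Hotta and Yoshise [5] may fail to exist if the CP has no strictly feasible point. Zhao and Li [12] overcame this by adding a Tikhonov term, as they had done for another homotopy in [11]. Fix $p>0$, $q\ge1$ and $(a,b,c)\in R^n_{++}\times R^{2n}$. With all vector operations taken componentwise, their system is
$$H(u,x,y):=\begin{pmatrix}u\\ x+y-\sqrt{(x-y)^2+4u^q}\\ y-f(x)-u^px\end{pmatrix}=\theta\begin{pmatrix}a\\ b\\ c\end{pmatrix},\qquad \theta\in(0,1].\tag{1.2}$$
In place of strict feasibility they assume the following proper condition, which is Condition 3.1 of [12] written out.

**CONDITION 1.1.** *For every $(a,b,c)\in R^n_{++}\times R^{2n}$ and $\hat t\ge0$, there is a $\theta^*\in(0,1]$ such that the pairs $(z,w)\in R^{2n}_{++}$ satisfying*
$$zw\le\theta a^q,\qquad \|w-f(z+\theta b/2)-\theta^pa^pz-\theta c\|_\infty\le\theta\hat t\tag{1.3}$$
*for some $\theta\in(0,\theta^*]$ form a bounded set.*

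The main theorem of [12] (Theorem 4.2 there) concerns a continuous $P_0$-function $f$. It states that the solutions of (1.2) form a unique continuous trajectory, which is bounded under Condition 1.1 and is continuously differentiable if $f$ is. Its proof uses a separate tool for each assertion:

- Existence comes from a degree argument and a growth lemma for unbounded sequences.
- Uniqueness comes from a property of smoothing functions due to Gowda and Tawhid [4].
- Continuity comes from the upper-semicontinuity theorem of Ravindran and Gowda [8], which also rests on degree theory.
- Differentiability comes from a nonsingularity lemma of Kojima, Megiddo, and Noma [6], applied to a $3n\times3n$ Jacobian.

The closest treatments of related trajectories also use global tools, namely degree theory in [4, 8] and the mountain pass theorem in Facchinei and Kanzow [2].

In this paper all four assertions come from one induction on $n$. We write (1.2) as a fixed-point equation $z=T(z)$ in which $-T$ is a $P_0$-function. The last equation of such a system determines the last unknown, and substituting it into the others leaves a system of the same kind. Only scalar equations are solved, and no a priori bound is needed for existence. We know of no earlier proof of the theorem by such elementary means.

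Elimination itself is an old idea, a nonlinear form of passing to a Schur complement. Close antecedents are the work of Sandberg and Willson [9] on network equations with a $P_0$-matrix and a diagonal nonlinearity, and that of Moré and Rheinboldt [7] on subfunctions and inverses of $P$-functions. Nested one-dimensional searches for fixed points appear in Fearnley et al. [3]. Our contribution is the proof: the theorems below are those of [12], apart from a slightly weaker sign restriction in Theorem 4.3.

Section 2 derives the fixed-point equation, and section 3 carries out the elimination. Section 4 proves the main theorem and then its semimonotone and $P_*$ companions. Section 5 shows that Condition 1.1 holds for a continuous $P_0$-CP with a nonempty bounded solution set. Section 6 contains final remarks. No result of [12] is used in any proof.

*Notation.* $R^n_+$ and $R^n_{++}$ are the nonnegative and positive orthants, and $e=(1,\dots,1)^T$. Products, quotients, powers, roots and minima of vectors are componentwise. We write $C^1$ for "continuously differentiable."

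## 2. A fixed-point formulation of the homotopy system

For a parameter $\pi=(\varepsilon,\mu,\beta,\gamma)$ in $\Pi:=R^n_{++}\times R^n_+\times R^{2n}$, consider the perturbed problem
$$z\ge0,\qquad w=f(z+\beta)+\varepsilon z+\gamma\ge0,\qquad zw=\mu.\tag{2.1}$$
Define a continuous map $T:R^n\times\Pi\to R^n_+$ by
$$T(z,\pi)=\frac{\sqrt{g^2+4\varepsilon\mu}-g}{2\varepsilon},\qquad\text{where } g=f(z+\beta)+\gamma.$$
For $\theta>0$, put
$$\pi(\theta)=\big(\theta^pa^p,\ \ \theta^qa^q,\ \ \theta b/2,\ \ \theta c+\theta(\theta^pa^p-e)b/2\big)\in\Pi.$$

**LEMMA 2.1.** (i) *Let $\theta>0$. A triplet $(u,x,y)$ solves (1.2) if and only if $u=\theta a$ and the pair $z=x-\theta b/2$, $w=y-\theta b/2$ solves (2.1) with $\pi=\pi(\theta)$.*

(ii) *A vector $z$ solves (2.1) if and only if $z=T(z,\pi)$.*

(iii) *If $f$ is a $P_0$-function (respectively, semimonotone), then so is $-T(\cdot,\pi)$.*

*Proof.* For real $s,t$ and $m\ge0$, squaring gives the familiar equivalence (cf. [5, Lemma 1.1])
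$$s+t=\sqrt{(s-t)^2+4m}\iff s\ge0,\ \ t\ge0,\ \ st=m.\tag{2.2}$$

(i) With $u=\theta a$, the second row of (1.2) reads $z+w=\sqrt{(z-w)^2+4\theta^qa^q}$. By (2.2), this means $z,w\ge0$ and $zw=\theta^qa^q$. The third row is the formula for $w$ in (2.1).

(ii) Apply (2.2) with $s=\varepsilon_iz_i$, $t=w_i=g_i+\varepsilon_iz_i$ and $m=\varepsilon_i\mu_i$. Then (2.1) becomes $2\varepsilon z+g=\sqrt{g^2+4\varepsilon\mu}$, which is $z=T(z,\pi)$.

(iii) The function $s\mapsto s-\sqrt{s^2+4\varepsilon_i\mu_i}$ is nondecreasing, so $-T_i(z,\pi)$ is a nondecreasing function of $f_i(z+\beta)$. Hence an index that serves for $f$ at the pair $z+\beta,\ z'+\beta$ serves for $-T(\cdot,\pi)$ at the pair $z,z'$. $\square$

## 3. An elimination lemma

In this section $T$ denotes an arbitrary map. The existence and uniqueness asserted below can also be obtained by degree theory, as in [4, 8]. The point is that a direct induction suffices.

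**LEMMA 3.1.** *Let $\Lambda\subseteq R^m$ and let $T:R^n\times\Lambda\to R^n$ be continuous. Suppose that $-T(\cdot,\lambda)$ is a $P_0$-function for every $\lambda\in\Lambda$. Then $T(\cdot,\lambda)$ has exactly one fixed point $z(\lambda)$, and $z(\cdot)$ is continuous. If $\Lambda$ is open and $T$ is $C^1$, then $z(\cdot)$ is $C^1$.*

*Proof.* Let $n=1$. Then $T(\cdot,\lambda)$ is nonincreasing, so $\varphi(t,\lambda)=t-T(t,\lambda)$ satisfies
$$\varphi(t,\lambda)-\varphi(s,\lambda)\ge t-s\qquad\text{for } t\ge s.$$
By the intermediate value theorem, $\varphi(\cdot,\lambda)$ has exactly one zero $z(\lambda)$. The same inequality gives
$$|z(\lambda)-z(\lambda_0)|\le|\varphi(z(\lambda_0),\lambda)|,$$
and the right side tends to $0$ as $\lambda\to\lambda_0$. In the $C^1$ case we have $\partial\varphi/\partial t\ge1$, and the scalar implicit function theorem applies.

Let $n>1$ and write $z=(\xi,t)\in R^{n-1}\times R$. The $P_0$ property, applied to points that differ only in $t$, shows that $T_n(\xi,t,\lambda)$ is nonincreasing in $t$. By the case $n=1$ with parameter $(\xi,\lambda)$, the equation $t=T_n(\xi,t,\lambda)$ has a unique solution $t=\zeta(\xi,\lambda)$, and $\zeta$ is continuous (respectively, $C^1$). Set
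$$S_i(\xi,\lambda)=T_i(\xi,\zeta(\xi,\lambda),\lambda),\qquad i=1,\dots,n-1.$$
The fixed points of $T(\cdot,\lambda)$ are exactly the points $(\xi,\zeta(\xi,\lambda))$ with $\xi=S(\xi,\lambda)$. By induction, it remains to check that $-S(\cdot,\lambda)$ is a $P_0$-function.

Take $\xi\ne\xi'$, and let $z=(\xi,\zeta(\xi,\lambda))$ and $z'=(\xi',\zeta(\xi',\lambda))$. Some index $i$ satisfies
$$z_i\ne z_i',\qquad (z_i-z_i')\big(T_i(z,\lambda)-T_i(z',\lambda)\big)\le0.$$
This index is not $n$, because for $i=n$ the product would be $(z_n-z_n')^2>0$. Thus $i<n$, and it is the index required for $-S(\cdot,\lambda)$. $\square$

## 4. Existence and boundedness of the trajectory

We can now prove the main theorem [12, Theorem 4.2].

**THEOREM 4.1.** *Let $f$ be a continuous $P_0$-function and let $(a,b,c)\in R^n_{++}\times R^{2n}$.*

(i) *For each $\theta\in(0,1]$, the system (1.2) has exactly one solution $(u(\theta),x(\theta),y(\theta))$, and it depends continuously on $\theta$.*

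(ii) *If Condition 1.1 holds, the trajectory $\{(u(\theta),x(\theta),y(\theta)):\theta\in(0,1]\}$ is bounded. Whenever the trajectory is bounded, it has accumulation points as $\theta\to0$. Each of them has the form $(0,x^*,f(x^*))$, where $x^*$ solves the CP.*

(iii) *If $f$ is $C^1$, the trajectory is $C^1$ in $\theta$.*

*Proof.* By Lemma 2.1, we may apply Lemma 3.1 to the map $(z,\theta)\mapsto T(z,\pi(\theta))$ with $\Lambda=(0,\infty)$. This gives (i). If $f$ is $C^1$, so is this map, because the radicand in $T$ is positive. This gives (iii).

For (ii), let $(z,w)$ be as in Lemma 2.1(i). Then $(z,w)>0$ and
$$zw=\theta^qa^q\le\theta a^q,\qquad w-f(z+\theta b/2)-\theta^pa^pz-\theta c=\theta(\theta^pa^p-e)b/2.\tag{4.1}$$
Hence (1.3) holds with $\hat t=\|(a^p+e)b\|_\infty/2$, and Condition 1.1 bounds the trajectory on some interval $(0,\theta^*]$. Continuity bounds it on $[\theta^*,1]$. Finally, an accumulation point as $\theta\to0$ is a zero of $H$. By (2.2) with $m=0$, it has the stated form. $\square$

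For semimonotone functions the elimination step is not available, since $\xi\ge\xi'$ need not imply $z\ge z'$ in the proof of Lemma 3.1. We use instead Brouwer's theorem: a continuous map of a nonempty compact convex subset of $R^n$ into itself has a fixed point. The comparison of a vector with a truncation of itself is adapted from the growth lemmas in [2, 8, 10, 12]. A count of coordinates replaces their subsequence arguments.

**LEMMA 4.1.** *Let $\Lambda\subseteq R^m$ be nonempty and compact, and let $T:R^n\times\Lambda\to R^n_+$ be continuous. Suppose that $-T(\cdot,\lambda)$ is semimonotone for every $\lambda\in\Lambda$. Then each $T(\cdot,\lambda)$ has a fixed point, and all these fixed points lie in one bounded set.*

*Proof.* Define $0=r_0\le r_1\le\cdots$ by
$$r_{k+1}=\max\{T_i(v,\lambda):\ 0\le v\le r_ke,\ \lambda\in\Lambda,\ 1\le i\le n\}.$$
We claim that
$$0\le z\le T(z,\lambda)\quad\Longrightarrow\quad z\le r_ne.\tag{4.2}$$
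Suppose that $0\le z\le T(z,\lambda)$ and some coordinate of $z$ exceeds $r_n$. For each $k=0,\dots,n$, the vector $v=\min\{z,r_ke\}$ satisfies $v\le z$ and $v\ne z$. Semimonotonicity then gives an index $i$ with
$$r_k<z_i\le T_i(z,\lambda)\le T_i(v,\lambda)\le r_{k+1}.$$
So each of the $n+1$ disjoint intervals $(r_k,r_{k+1}]$ contains one of the $n$ coordinates of $z$, which is impossible. This proves (4.2), and with it the bound on fixed points.

By Brouwer's theorem on the box $[0,r_n+1]^n$, there is a point $z=\min\{T(z,\lambda),(r_n+1)e\}$. By (4.2), $z\le r_ne$. Hence the truncation is inactive and $z=T(z,\lambda)$. $\square$

The next result is [12, Theorem 4.1].

**THEOREM 4.2.** *Let $f$ be continuous and semimonotone, and let $(a,b,c)\in R^n_{++}\times R^{2n}$. Then (1.2) has a solution for each $\theta\in(0,1]$. If Condition 1.1 holds, the set of all solutions for all $\theta\in(0,1]$ is bounded.*

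*Proof.* Apply Lemma 4.1 to $T(z,\pi(\theta))$ with $\Lambda=[\delta,1]$, where $\delta\in(0,1]$ is arbitrary. By Lemma 2.1, solutions exist for all $\theta\in[\delta,1]$, and their components $x$ are uniformly bounded. So are $u=\theta a$ and $y=f(x)+u^px+\theta c$. Every solution satisfies (4.1), so Condition 1.1 bounds the solutions with $\theta\in(0,\theta^*]$. Now take $\delta=\theta^*$. $\square$

For $P_*$-functions, Condition 1.1 is not needed. The following result contains Theorem 4.3 and Remark 4.1 of [12]. There $c>0$ is assumed when $p>1$, which implies our hypothesis $c>b/2$. As in [12], we compare the trajectory with a fixed solution, but one estimate now covers all $p$.

**THEOREM 4.3.** *Let $f$ be a continuous $P_*$-function, and let $a>0$ and $b\le0$. If $p>1$, assume also that $c>b/2$. Then the trajectory of (1.2) is bounded if and only if the CP has a solution.*

*Proof.* The trajectory exists by Theorem 4.1(i). If it is bounded, the CP has a solution by Theorem 4.1(ii).

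Conversely, let $v$ solve the CP. For $\theta\in(0,1]$, write $x=x(\theta)$, take $z,w$ as in Lemma 2.1(i), and put $\rho=\theta^{\min\{p,1\}}$. Both $\theta/\rho$ and $\theta^p/\rho$ lie in $(0,1]$. The third row of (1.2) says that
$$f(x)=w-\rho h,\qquad\text{where } h=\frac{\theta^p}{\rho}\,a^px+\frac{\theta}{\rho}\,(c-b/2).$$
Therefore
$$d_i:=(x_i-v_i)(f_i(x)-f_i(v))=(x_i-v_i)(w_i-f_i(v))-\rho\,(x_i-v_i)h_i.$$
We estimate the two terms, with all constants independent of $\theta$ and $i$.

Since $b\le0$, we have $\theta b_i/2\le x_i\le z_i$. Also $w_i,v_i,f_i(v)\ge0$ and $v_if_i(v)=0$. Hence
$$(x_i-v_i)(w_i-f_i(v))\le z_iw_i-\theta b_if_i(v)/2\le\rho\,\big(a_i^q-b_if_i(v)/2\big).$$

If $p\le1$, then $h_i\ge a_i^px_i-|c_i-b_i/2|$. If $p>1$ and $x_i\ge0$, then $h_i\ge c_i-b_i/2>0$. In either case there are constants $\kappa>0$ and $L\ge\|v\|_\infty$ such that $h_i\ge\kappa$ whenever $x_i\ge L$. For such $x_i$,
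$$(x_i-v_i)h_i\ge\kappa(x_i-v_i)\ge\kappa z_i-\kappa(v_i-b_i/2).$$
For the remaining values $x_i\in[b_i/2,L)$, both $(x_i-v_i)h_i$ and $z_i$ are uniformly bounded.

Together these estimates give a constant $K>0$ such that
$$d_i\le\rho\,(K-\kappa z_i)\qquad\text{for all } i \text{ and all }\theta\in(0,1].$$
In particular $\max\{d_i,0\}\le\rho K$, and (1.1) yields
$$0\le\rho\,\big(n(1+\tau)K-\kappa\,e^Tz\big).$$
Since $z>0$, this bounds $z$, and hence $x(\theta)$ and $y(\theta)$. $\square$

## 5. A sufficient condition for properness

In [12, Theorem 3.1], several classical hypotheses are shown to imply Condition 1.1, by reduction to the case of a nonempty bounded solution set. That case is then settled with the stability theorem of [8]; see also Facchinei [1]. With Lemma 3.1 in hand, a standard connectedness argument is enough.

**THEOREM 5.1.** *If $f$ is a continuous $P_0$-function and the solution set of the CP is nonempty and bounded, then Condition 1.1 holds.*

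*Proof.* By Lemmas 2.1 and 3.1, the problem (2.1) has a unique solution $z(\pi)$, which is continuous on $\Pi$. Choose $r$ larger than the norm of every solution of the CP, and let $\Pi_\eta=\{\pi\in\Pi:\|\pi\|_\infty<\eta\}$.

For some $\eta>0$ we have $\|z(\pi)\|\ne r$ throughout $\Pi_\eta$. Otherwise there would be a sequence $\pi^k\to0$ with $\|z(\pi^k)\|=r$. Passing to the limit in (2.1) along a subsequence would then give a solution of the CP of norm $r$.

Let $v$ solve the CP. For small $\delta>0$, the parameter $\pi=(\delta e,0,0,-\delta v)$ lies in $\Pi_\eta$, and $z(\pi)=v$. Since $\Pi_\eta$ is convex and $z(\cdot)$ is continuous, it follows that $\|z(\pi)\|<r$ throughout $\Pi_\eta$.

A positive pair $(z,w)$ satisfying (1.3) solves (2.1) with $\pi=(\theta^pa^p,\,zw,\,\theta b/2,\,\gamma)$, where $zw\le\theta a^q$ and $\|\gamma\|_\infty\le\theta(\|c\|_\infty+\hat t)$. If $\theta^*$ is small enough, every such parameter with $\theta\le\theta^*$ lies in $\Pi_\eta$. Then $\|z\|<r$, and $w$ is bounded by (2.1). $\square$

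## 6. Final remarks

The proof of the main theorem consists of Lemmas 2.1 and 3.1 and the substitution (4.1). The Tikhonov term is used to solve the $i$th equation for $z_i$ as a nonincreasing function of $f_i$. After that, the $P_0$ property survives each elimination, because an equation that is already satisfied cannot supply the index in the definition. Brouwer's theorem enters only in the semimonotone extension, and Theorems 4.1, 4.3 and 5.1 do not depend on it.

We have not revisited section 5 of [12], which studies the convergence of the entire trajectory and identifies its limit under further assumptions.
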